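# Learning Halfspaces in the Presence of Label Noise: Polynomial Time from Õ(d/ε²) Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned in polynomial time from noisy labels under any distribution, but without a margin assumption the known sample bounds grow superlinearly in the dimension. We show that a nearly linear number of examples is enough. Let the instances follow an arbitrary distribution on $d$-dimensional rational vectors, and let each label of a halfspace be flipped independently with probability at most $\eta<1/2$. From $O(d\epsilon^{-2}\log^3(2d/(\epsilon\delta)))$ examples, our learner reaches error $\eta+\epsilon$ with probability $1-\delta$. It does not need to know $\eta$. Its running time is polynomial in the sample size and the bit length of the data, while its sample size depends on neither bit length nor margin. The learner is improper: it outputs a polynomial-time classifier that need not be a halfspace. It is based on *RICS* (*Recursive Instance Centroid Smoothing*), which keeps a labeled instance centroid accurate while points are adaptively removed and reweighted, using the same labels throughout.

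## Introduction

Concentration inequalities control a sum of independent terms whose coefficients are fixed in advance. Iterative learners break this condition, because their next sum depends on what the previous sums revealed. The usual remedies are a fresh sample for each iteration or a union bound over all possible runs. Both can multiply the sample size by the number of iterations.

This cost is central to learning linear classifiers from noisy labels. Gao et al. (2016) observed that many losses depend on the labels only through one vector, the *labeled instance centroid* $\sum_i y_i\mathbf x_i$, and they estimated it with the help of its covariance. An accurate centroid gives a small surrogate risk. However, it only identifies the labels of points far from the decision boundary, and these may be a $1/d$ fraction of the data even after rescaling. Distribution-free learners therefore remove or reweight points and estimate a new centroid, possibly $d$ or more times, and each centroid needs on the order of $d$ examples. We ask whether the entire sequence of centroids can be obtained at nearly the price of one.

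We show that it can. Our main result (Theorem 3) is an improper polynomial-time learner for halfspaces, under any distribution on rational vectors, when each label is flipped with probability at most $\eta<1/2$. From $3N$ examples it attains, with probability $1-\delta$, error at most

$$\eta+O\Big(\log N\sqrt{d\log(N/\delta)/N}\Big).$$

When all labels are flipped at the same rate $\eta$, it reaches error $\epsilon$ on the *clean* labels from $\tilde O(d/((1-2\eta)^2\epsilon^2))$ examples.

We first prove a concentration inequality for reused labels, which charges each label only for its own contribution to earlier queries. We then maintain weights under which no point dominates the centroid, with $O(\log^2 n)$ amortized weight changes per removed point. As a result, successive centroids overlap heavily. The RICS algorithm measures only the new part of each centroid, and all its measurements together cost as much as polylogarithmically many centroids.

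## Related Work

Random classification noise is due to Angluin and Laird (1988). The model with instance-dependent rates at most $\eta$ is called Massart noise. Without computational limits, $\tilde O(d/((1-2\eta)\epsilon))$ examples suffice (Massart and Nédélec 2006). Polynomial-time learners for random noise were given by Bylander (1994) under a margin, and by Blum et al. (1998), Cohen (1997) and Dunagan and Vempala (2004) in general. Diakonikolas, Gouleakis, and Tzamos (2019) reached error $\eta+\epsilon$ under Massart noise, and Chen et al. (2020) did so properly. Forster transforms later removed the bit length from the sample size (Diakonikolas, Kane, and Tzamos 2021) and gave a strongly polynomial improper learner (Diakonikolas, Tzamos, and Kane 2023). To our knowledge, all earlier distribution-free, margin-free sample bounds for polynomial-time learners are superlinear in $d$, even for random noise.

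With margin $\gamma$, $\tilde O(1/(\gamma^2\epsilon^2))$ examples suffice (Chandrasekaran et al. 2024; Diakonikolas and Zarifis 2024). The latter authors ask for a margin-free counterpart with the right dependence on the dimension, which Theorem 3 supplies. Linear dependence on $d$ is necessary even without noise (Ehrenfeucht et al. 1989). Efficient statistical query algorithms need roughly $\sqrt d/\epsilon^2$ examples (Diakonikolas et al. 2023a), and they cannot in general approach the Bayes error under Massart noise (Diakonikolas and Kane 2022). Recent work treats drifting targets (Ma et al. 2026) and Gaussian instances (Mazumdar, Mukherjee, and Vardhan 2026).

We borrow several ideas. Label access through a centroid appears in Gao et al. (2016), Patrini et al. (2016) and Daniely and Feldman (2019). Alternating a leaky convex loss with the removal of points follows Diakonikolas, Gouleakis, and Tzamos (2019), and choosing the order of predictions is self-directed learning (Diakonikolas et al. 2023b). Our weight reduction is that of Cohen et al. (2015), combined with graded thresholds as in Itai, Konheim, and Rodeh (1981). The binary recursion comes from private counting (Dwork et al. 2010; Chan, Shi, and Song 2011), and adding noise to permit data reuse comes from Dwork et al. (2015). The new ingredients are the bound on how far the reweighted data move under adaptive removals, and a centroid estimator that pays only for this movement.

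## Preliminaries

Let $\mathcal X=\mathbb Q^{d-1}\times\{1\}$. A halfspace is a function $f$ with $f(\mathbf x)=+1$ if $\langle\mathbf w,\mathbf x\rangle\ge0$ and $f(\mathbf x)=-1$ otherwise, for some $\mathbf w\in\mathbb R^d$. The constant coordinate allows an offset. An example $(\mathbf x,\tilde y)$ has $\mathbf x$ drawn from an unknown distribution $\mathcal D$ on $\mathcal X$, and

$$\tilde y=\begin{cases}f(\mathbf x)&\text{with probability }1-\eta(\mathbf x)\\-f(\mathbf x)&\text{with probability }\eta(\mathbf x),\end{cases}$$

where the unknown function $\eta(\cdot)$ satisfies $\eta(\mathbf x)\le\eta<1/2$. Examples are independent, and $\mathrm{err}(h)=\Pr[h(\mathbf x)\ne\tilde y]$. We write $\mathbf e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

A sample can always be put in general position.

**Lemma 1** *From $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X$ one can compute in polynomial time integer vectors $\mathbf x'_1,\dots,\mathbf x'_n$ with two properties. Any $d$ of them are linearly independent, and for every halfspace $f$ some $\mathbf w^*$ satisfies $f(\mathbf x_i)\langle\mathbf w^*,\mathbf x'_i\rangle>0$ for all $i$.*

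**Proof:** Scale each point by a positive integer so that all entries are integers, of absolute value at most $B$. The system $f(\mathbf x_i)\langle\mathbf w,\mathbf x_i\rangle\ge1$ is feasible: slightly increase the offset of $f$ and rescale. By Cramer's rule, it has a solution with $\|\mathbf w^*\|_\infty\le d!B^d$. Put $K=1+d\cdot d!B^dn^{d^2}$ and $\mathbf x'_i=K\mathbf x_i+(1,i,\dots,i^{d-1})$. This preserves the signs under $\mathbf w^*$. The determinant of any $d$ new vectors is congruent modulo $K$ to a nonzero Vandermonde determinant of absolute value less than $K$, so it is nonzero. ■

Suppose that $\mathbf x_1,\dots,\mathbf x_n$ have been replaced by these vectors. For weights $\mathbf a\in[0,1]^n$ with at least $d$ nonzero entries, let $A$ be the matrix with rows $a_i\mathbf x_i^\top$. Let $P=A(A^\top A)^{-1}A^\top$ be the projection onto its column space. The *leverage* of point $i$ is

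$$\ell_i(\mathbf a)=\|P\mathbf e_i\|^2=a_i^2\,\mathbf x_i^\top(A^\top A)^{-1}\mathbf x_i .$$

We use three standard facts.

- **(L1)** The leverages sum to $d$.
- **(L2)** Multiplying $a_j$ by $c\in[0,1]$ does not decrease any other leverage, and it leaves $\ell_j$ at least $c^2$ times its old value. This holds because $A^\top A$ decreases in the semidefinite order.
- **(L3)** If all leverages are at most $\theta$, then $\|\mathbf z\|\le\sqrt\theta\|\mathbf z\|_1$ for every $\mathbf z=A\mathbf w$. Indeed, $\|\mathbf z\|_\infty\le\sqrt\theta\|\mathbf z\|$ and $\|\mathbf z\|^2\le\|\mathbf z\|_\infty\|\mathbf z\|_1$.

## A Concentration Inequality for Reused Labels

A *Gaussian procedure* interacts with a vector $\tilde{\mathbf y}\in\mathbb R^n$ for a fixed number of steps. At step $u$, it chooses a matrix $Q_u\in\mathbb R^{n\times n}$ as a function of its own coins and the earlier answers. It then receives

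$$\mathbf v_u=Q_u\tilde{\mathbf y}+\mathbf g_u,$$

where $\mathbf g_u\sim\mathcal N(0,I_n)$ is fresh. The *transcript* $\tau$ consists of the coins and the answers. The *load* of label $i$ is

$$\lambda_i=\frac1n+\sum_u\|Q_u\mathbf e_i\|^2 .$$

**Theorem 1** *Let $\tilde{\mathbf y}\in\{-1,+1\}^n$ have independent coordinates, and let $\mathbf z\in\mathbb R^n$ be a function of the transcript of a Gaussian procedure. For $G\ge1$, with probability at least $1-3n^2e^{-G}$,*

$$\langle\tilde{\mathbf y},\mathbf z\rangle\ge\langle E[\tilde{\mathbf y}],\mathbf z\rangle-\sqrt{2G}\,\|\mathbf z\|-3\sum_{i=1}^n\sqrt{G\lambda_i}\,|z_i| .$$

The first deviation term is Hoeffding's. The second is the price of reuse, and the procedure can compute it. The proof combines individual privacy accounting (Feldman and Zrnic 2021) with conditioning on the transcript (Rogers et al. 2016; Jung et al. 2020).

**Proof:** Fix the coins, and set

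$$b_i=E[\tilde y_i\mid\tau,\tilde y_1,\dots,\tilde y_{i-1}]-E[\tilde y_i].$$

Given $\tau$, the terms $z_i(\tilde y_i-E[\tilde y_i]-b_i)$ are martingale differences with conditional ranges of length $2|z_i|$. By the Azuma–Hoeffding inequality, their sum is at least $-\sqrt{2G}\|\mathbf z\|$ except with probability $e^{-G}$. It remains to show that each bound $|b_i|\le3\sqrt{G\lambda_i}$ fails with probability at most $2ne^{-G}$.

For any $\mathbf y\in\mathbb R^n$, the answers have density $p_{\mathbf y}=\prod_u\varphi(\mathbf v_u-Q_u\mathbf y)$, where $\varphi$ is the standard Gaussian density. Let $\mathbf y,\mathbf y'$ be sign vectors differing only at $i$. Completing the square gives, for $k>0$,

$$p_{\mathbf y}^{k+1}p_{\mathbf y'}^{-k}=p_{(k+1)\mathbf y-k\mathbf y'}\cdot\exp\Big(2k(k+1)\sum_u\|Q_u\mathbf e_i\|^2\Big).$$

Fix $\lambda\in\{1/n,2/n,\dots,1\}$, and let $\mathcal E$ be the set of transcripts with $\sum_u\|Q_u\mathbf e_i\|^2\le\lambda$. Condition on $\tilde y_1,\dots,\tilde y_{i-1}$. Let $p_\pm$ be the density with $\tilde y_i=\pm1$, averaged over the later labels. By independence, both averages use the same weights. The map $(p,q)\mapsto p^{k+1}q^{-k}$ is jointly convex, so

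$$\int_{\mathcal E}p_+^{k+1}p_-^{-k}\le e^{2k(k+1)\lambda}\quad\text{and}\quad\int_{\mathcal E}p_-^{k+1}p_+^{-k}\le e^{2k(k+1)\lambda}.$$

Under either value of $\tilde y_i$, Markov's inequality now gives, for $r>0$,

$$\Pr\big[\tau\in\mathcal E,\ |\ln(p_+/p_-)|>r\big]\le2e^{2k(k+1)\lambda-kr}.$$

For $k=\sqrt{G/(2\lambda)}$ and $r=2\lambda+2\sqrt{2\lambda G}$, the right side equals $2e^{-G}$.

The mean of a sign variable is the hyperbolic tangent of half its log-odds. Bayes' rule therefore gives $|b_i|\le\frac12|\ln(p_+/p_-)|$. Take a union bound over the $n$ values of $\lambda$. If $\lambda_i\le1$, the choice $\lambda=\lfloor n\lambda_i\rfloor/n$ has $\tau\in\mathcal E$ and gives $|b_i|\le\lambda+\sqrt{2\lambda G}\le3\sqrt{G\lambda_i}$. If $\lambda_i>1$, the bound follows from $|b_i|\le2$. ■

## Analysis of Label Noise

For weights $\mathbf a$, the labeled instance centroid is

$$\mu(\mathbf a)=\sum_i a_i\tilde y_i\mathbf x_i=A^\top\tilde{\mathbf y}.$$

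Let $\hat\mu$ be an estimate of it. Given a level $s\in[0,1]$, which plays the role of $1-2\eta$, and tolerances $\epsilon_i\ge0$, define

$$\hat R(\mathbf w)=\sum_i(s-\epsilon_i)\,a_i|\langle\mathbf x_i,\mathbf w\rangle|-\langle\hat\mu,\mathbf w\rangle.\tag{1}$$

This risk splits as in Gao et al. (2016): the first part is free of labels, and the second is linear in the centroid. It is convex when $\epsilon_i\le s$ for all points of positive weight. Any nonzero vector of nonpositive risk yields one good prediction.

**Proposition 1** *Let $\mathbf z=A\mathbf w\ne0$. Suppose that $\hat R(\mathbf w)\le0$ and $\langle\hat\mu-\mu(\mathbf a),\mathbf w\rangle\le\sum_i\epsilon_i|z_i|$. Draw $i$ with probability $|z_i|/\|\mathbf z\|_1$, and put $\sigma_i=\mathrm{sign}(z_i)$. Then $E[\sigma_i\tilde y_i+2\epsilon_i]\ge s$.*

**Proof:** The expectation multiplied by $\|\mathbf z\|_1$ equals

$$\langle\mu(\mathbf a),\mathbf w\rangle+2\sum_i\epsilon_i|z_i|\ \ge\ \langle\hat\mu,\mathbf w\rangle+\sum_i\epsilon_i|z_i|\ \ge\ s\|\mathbf z\|_1.\qquad■$$

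We will predict one point, remove it, and repeat. By (L3), label noise is small relative to $\|\mathbf z\|_1$ as long as all leverages are small. The following routine restores this property after removals. Throughout, $n\ge2$ and $L=\lceil\log_2n\rceil$.

---

**Algorithm 1** Flatten$(\mathbf a,\theta)$

1. While some $\ell_i(\mathbf a)>\theta$, multiply the first such $a_i$ by $1-1/(8L)$.
2. Return $\mathbf a$.

---

A *phase* starts with $m\ge6d$ surviving points. It has steps $t=0,\dots,\lceil m/2\rceil-1$, and one point is removed at the end of each step.

For $t\ge1$, the *parent* $t^-$ is obtained by erasing the lowest one in the binary expansion of $t$. Let $\nu(t)$ be the number of ones in that expansion. Since $t<n/2$, we have $\nu(t)\le L-1$. Hence the *chain* $t,t^-,(t^-)^-,\dots,0$ has at most $L$ members. Set

$$\theta=\frac{4d}{m},\qquad\theta_t=\Big(1+\frac{\nu(t)}L\Big)\theta\le2\theta .$$

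We obtain $\mathbf a^0$ by applying Flatten, with threshold $\theta_0$, to the indicator vector of the $m$ points. For $t\ge1$, we take $\mathbf a^{t^-}$, set the weights of the $t-t^-$ points removed since then to zero, and apply Flatten with threshold $\theta_t$. The result is $\mathbf a^t$, with matrices $A_t$ and $P_t$.

**Proposition 2** *For every order of removals, Flatten halts in polynomial time, and all leverages of $\mathbf a^t$ are at most $8d/m$. For $t\ge1$, the vectors $\mathbf a^t$ and $\mathbf a^{t^-}$ differ in at most $5L(t-t^-)$ entries.*

**Proof:** Note that $(1-1/(8L))^2\ge1-1/(4L)\ge3/4$. Follow the computation along a chain, starting at step $0$. By (L2), a surviving point whose weight has been reduced has leverage at least $3\theta/4$ from then on. By (L1), there are never more than $m/3$ such points.

More than $m/2$ points survive, so at least $m/6\ge d$ have weight one. Any $d$ of these are independent integer vectors. Thus the least eigenvalue of $A^\top A$ is at least $2^{-p}$, where $p$ is polynomial in the input length. A point with $a_i^2\|\mathbf x_i\|^22^p\le\theta$ is never reduced, so each point is reduced only polynomially many times. On termination, all leverages are at most $\theta_t\le8d/m$.

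Now compare $\mathbf a^{t^-}$ with $\mathbf a^t$. A point reduced in this call had leverage at most $\theta_t-\theta/L$ under $\mathbf a^{t^-}$. It ends with leverage at least

$$\big(1-1/(4L)\big)\theta_t\ge\theta_t-\theta/(2L),$$

so it gains at least $\theta/(2L)$. The other surviving points lose nothing, by (L2). The removed points lose at most $2\theta(t-t^-)$ in total. Since the total leverage is unchanged, at most $4L(t-t^-)$ points were reduced. Adding the removed points proves the claim. ■

A single weight may change by an exponentially large factor. The next proposition shows that the column space nevertheless moves little.

**Proposition 3** *For every order of removals in a phase,*

$$\|P_0\|_F^2+\sum_{t\ge1}\|P_t(I-P_{t^-})\|_F^2\le20L^2d.$$

**Proof:** Fix $t\ge1$. Write $A_t=DA_{t^-}$, where $D$ is diagonal with entries in $[0,1]$ and equals one on the unchanged coordinates. Choose a basis of $\mathbb R^d$ in which $A_{t^-}^\top A_{t^-}=I$. Put

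$$M=A_{t^-}^\top D^2A_{t^-},\qquad H=A_{t^-}^\top DA_{t^-}.$$

Since $0\prec M\preceq H$, we have $\mathrm{tr}(P_tP_{t^-})=\mathrm{tr}(HM^{-1}H)\ge\mathrm{tr}\,H$. With Proposition 2, this gives

$$\|P_t(I-P_{t^-})\|_F^2=d-\mathrm{tr}(P_tP_{t^-})\le\sum_i(1-D_{ii})\,\ell_i(\mathbf a^{t^-})\le\frac{40Ld}{m}(t-t^-).$$

The difference $t-t^-$ is one of at most $L-1$ powers of two, and the value $2^j$ occurs at most $m/2^{j+1}$ times. Hence $\sum_t(t-t^-)\le(L-1)m/2$. The whole sum is at most $d+20L(L-1)d\le20L^2d$. ■

## The RICS Algorithm

The centroid $\mu(\mathbf a^t)$ is determined by $P_t\tilde{\mathbf y}$. Querying this vector directly would add a total load of $d$ at every step. We instead project only the residual left by the earlier members of the chain.

In each phase, give step $0$ a formal parent $0^-$, with $W_{0^-}=I$ and $\hat{\mathbf y}_{0^-}=0$. Define

$$Q_t=P_tW_{t^-},\qquad W_t=(I-P_t)W_{t^-}.\tag{2}$$

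Query $\mathbf v_t=Q_t\tilde{\mathbf y}+\mathbf g_t$, and round each coordinate to the nearest multiple of $1/n$ to obtain $\bar{\mathbf v}_t$. The *smoothed centroid* is

$$\hat\mu_t=A_t^\top\hat{\mathbf y}_t,\qquad\text{where }\hat{\mathbf y}_t=\hat{\mathbf y}_{t^-}+P_t\bar{\mathbf v}_t.\tag{3}$$

Algorithm 2 gives the full procedure. All ties are broken by fixed rules.

---

**Algorithm 2** Recursive Instance Centroid Smoothing (RICS)

**Input:** Instances $\mathbf x_1,\dots,\mathbf x_n$, labels $\tilde{\mathbf y}\in\{-1,0,+1\}^n$, a rational $s\in[0,1]$, an integer $G\ge L$.

**Output:** Predictions $\sigma_1,\dots,\sigma_n\in\{-1,+1\}$.

1. Shuffle the examples uniformly, apply Lemma 1, and set every $\lambda_i=1/n$.
2. While at least $6d$ points survive, let $m$ be their number and run a phase. At step $t$:
   - (a) Compute $\mathbf a^t$, and compute $\hat\mu_t$ by Eqs. 2 and 3. Add $\|Q_t\mathbf e_i\|^2$ to each $\lambda_i$.
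   - (b) Let $\epsilon_i$ be $11L\sqrt{dG/m}+3\sqrt{G\lambda_i}$, rounded up to a multiple of $1/n$.
   - (c) If a surviving point has $\epsilon_i\ge s$, predict one such point by a fair coin.
   - (d) Otherwise, look for $\mathbf w\ne0$ with $\hat R(\mathbf w)\le0$ in Eq. 1, and predict one point as in Proposition 1. If there is no such $\mathbf w$, the step *stalls*, and one surviving point is predicted by a fair coin.
   - (e) Remove the predicted point.
3. Predict the remaining points by fair coins, and undo the shuffle.

---

In step (d), the set $\{\hat R\le0\}$ is a convex polyhedral cone. It can be searched with $2d$ linear programs, one for each constraint $w_j=\pm1$. Each $W_t$ is a product of at most $L$ rational projections of polynomial bit length. Thus RICS runs in polynomial time, given its random draws. It is a Gaussian procedure, since it sees the labels only through the vectors $\mathbf v_t$.

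**Proposition 4** *Fix any input. In every phase, $\sum_t\|Q_t\|_F^2\le20L^2d$. With probability at least $1-2n^2e^{-G}$, all steps of all phases satisfy*

$$|\langle\hat\mu_t-\mu(\mathbf a^t),\mathbf w\rangle|\le7L\sqrt{dG/m}\,\|A_t\mathbf w\|_1\quad\text{for every }\mathbf w.\tag{4}$$

**Proof:** We have $Q_0=P_0$. For $t\ge1$, the matrix $Q_t$ is $P_t(I-P_{t^-})$ multiplied on the right by orthogonal projections. The first claim therefore follows from Proposition 3.

Let $\mathbf r_u=\bar{\mathbf v}_u-\mathbf v_u$, so that $\|\mathbf r_u\|\le1$. Since $P_uQ_u=Q_u=W_{u^-}-W_u$, Eq. 3 telescopes to

$$\hat{\mathbf y}_t=\tilde{\mathbf y}-W_t\tilde{\mathbf y}+\sum_{u\in\mathrm{chain}(t)}P_u(\mathbf g_u+\mathbf r_u).$$

The term $W_t\tilde{\mathbf y}$ is orthogonal to every $A_t\mathbf w$.

The matrix $P_u$ is fixed before $\mathbf g_u$ is drawn. Hence each coordinate of $P_u\mathbf g_u$ is conditionally Gaussian, with mean zero and variance at most $8d/m$. Its absolute value exceeds $4\sqrt{dG/m}$ with probability at most $2e^{-G}$. There are at most $n^2$ such coordinates in the entire run. Also, $\|P_u\mathbf r_u\|_\infty\le\sqrt{8d/m}\le3\sqrt{dG/m}$. A chain has at most $L$ members, so Hölder's inequality gives Eq. 4. ■

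## Theoretical Guarantee for the RICS Algorithm

Let $\tilde{\mathbf y}^{(i)}$ be the label vector with its $i$-th entry replaced by $0$. The leave-one-out error of RICS is

$$\mathrm{LOO}=\frac1n\sum_{i=1}^n\Pr\big[\sigma_i\ne\tilde y_i\text{ when RICS is run on }\tilde{\mathbf y}^{(i)}\big],$$

where the probability is over the algorithm's randomness only.

**Theorem 2** *Fix $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X$ and parameters $s,G$ as in Algorithm 2. Let the labels $\tilde y_i\in\{-1,+1\}$ be independent, with $f(\mathbf x_i)E[\tilde y_i]\ge s$ for some halfspace $f$ and all $i$. With probability at least $1-5n^4e^{-G}$ over the labels,*

$$\mathrm{LOO}\le\frac{1-s}2+100L\sqrt{dG/n}.$$

**Proof:** We may assume $d\le n$, since otherwise the bound exceeds one. We first study the run on the full label vector. Call a step *bad* if it stalls or violates Eq. 4.

*Bad steps are unlikely.* Let $\mathbf w^*$ be given by Lemma 1. It does not depend on the label noise. At a given step, $\mathbf z=A_t\mathbf w^*$ is a function of the transcript so far, and $\langle E[\tilde{\mathbf y}],\mathbf z\rangle\ge s\|\mathbf z\|_1$. By (L3),

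$$\sqrt{2G}\,\|\mathbf z\|\le4\sqrt{dG/m}\,\|\mathbf z\|_1.$$

Apply Theorem 1 to the run up to and including the query of this step. When its conclusion and Eq. 4 both hold,

$$\langle\hat\mu_t,\mathbf w^*\rangle\ge\sum_i\Big(s-(7L+4)\sqrt{dG/m}-3\sqrt{G\lambda_i}\Big)|z_i|\ge\sum_i(s-\epsilon_i)|z_i|.$$

Then $\hat R(\mathbf w^*)\le0$, so the step does not stall. By a union bound, a bad step occurs with probability at most $(3n^3+2n^2)e^{-G}\le5n^3e^{-G}$.

Let $q$ be the conditional probability of a bad step given the labels. By Markov's inequality, $q\le1/n$ except with probability $5n^4e^{-G}$. For the rest of the proof, fix labels with $q\le1/n$.

*The tolerances are small on average.* Let $\epsilon_i^\circ$ and $\lambda_i^\circ$ be the values at the step that removes point $i$. Sums of these quantities range over the points removed during the phases.

The phase sizes satisfy $m_r\le n2^{-r}$ for $r=0,1,\dots$. Hence there are at most $L$ phases, and $\sum_r\sqrt{m_r}\le3.5\sqrt n$. Split each load by phase and use subadditivity of the square root. Proposition 4 and the Cauchy–Schwarz inequality then give

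$$\sum_i\sqrt{\lambda_i^\circ}\le\sqrt n+\sum_r\sqrt{20L^2d\,m_r}\le17L\sqrt{dn}.$$

The rounding in step (b) adds at most $1/n\le L\sqrt{dG/m}$. Therefore every run satisfies

$$\sum_i\epsilon_i^\circ\le12L\sqrt{dG}\sum_r\sqrt{m_r}+51L\sqrt{dGn}\le93L\sqrt{dGn}.\tag{5}$$

*The predictions agree with the labels.* Condition on everything preceding the random prediction in a step. This determines whether the step is bad. If it is not bad, the predicted point satisfies

$$E[\sigma_i\tilde y_i+2\epsilon_i^\circ]\ge s.$$

In case (c), this holds because the coin has mean zero and $\epsilon_i^\circ\ge s$. In case (d), it follows from Eq. 4 and Proposition 1. In a bad step, the same expectation is at least $-1\ge s-2$. Fewer than $6d$ points remain after the phases, and each has $E[\sigma_i\tilde y_i]=0$. Summing and using Eq. 5, we obtain

$$E\Big[\sum_i\sigma_i\tilde y_i\Big]\ge sn-6d-186L\sqrt{dGn}-2nq.$$

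Since $q\le1/n$ and $d\le n$, it follows that

$$\frac1n\sum_i\Pr[\sigma_i\ne\tilde y_i]\le\frac{1-s}2+97L\sqrt{dG/n}.\tag{6}$$

*Hiding one label changes little.* By the chain rule, the Kullback–Leibler divergence of the transcript on $\tilde{\mathbf y}$ from the transcript on $\tilde{\mathbf y}^{(i)}$ is $\frac12E[\sum_u\|Q_u\mathbf e_i\|^2]$. The sum covers all phases, and the expectation refers to the run on $\tilde{\mathbf y}$ for every $i$. By the inequalities of Pinsker and Cauchy–Schwarz, the $n$ total variation distances sum to at most

$$\frac12\sqrt{n\,E\Big[\sum_u\|Q_u\|_F^2\Big]}\le\frac12\sqrt{20L^3dn}\le3L\sqrt{dGn}.$$

Dividing by $n$ and adding to Eq. 6 proves the theorem. ■

To classify a new instance, we append it to the sample with label $0$ and run RICS. This gives our main result.

**Theorem 3** *There are an absolute constant $C$ and a randomized learner with the following property. Let $\mathcal D$ be any distribution on $\mathcal X$, let $f$ be any halfspace, and let $\eta(\mathbf x)\le\eta<1/2$. Given $\delta\in(0,1/2)$ and $3N$ examples with $N\ge2$, the learner outputs a deterministic classifier $h$, not necessarily a halfspace, such that with probability at least $1-\delta$,*

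$$\mathrm{err}(h)\le\eta+C\log N\sqrt{\frac{d\log(N/\delta)}N}.$$

*The learner is not given $\eta$. Training and evaluating $h$ take time polynomial in $N$, $d$, $\log(1/\delta)$ and the bit length of the instances involved.*

In particular, $O(d\epsilon^{-2}\log^3(2d/(\epsilon\delta)))$ examples suffice for error $\eta+\epsilon$. To pass from leave-one-out error to a high-probability bound, we use the two-martingale argument of Aden-Ali et al. (2023).

**Proof:** Write $Z_j=(\mathbf x_j,\tilde y_j)$, and set $G=\lceil\ln(400N^5/\delta)\rceil$. Then $G\ge\lceil\log_2(2N)\rceil$. For $N<n\le2N$ and $s\in\{0,1/N,\dots,1\}$, define a randomized classifier $h_{n,s}$. On input $\mathbf x$, it runs RICS on $Z_1,\dots,Z_{n-1},(\mathbf x,0)$ and returns the prediction for $\mathbf x$.

Consider $s=\lfloor N(1-2\eta)\rfloor/N$. Given the instances, the labels satisfy the assumption of Theorem 2. Let $\mathrm{LOO}_n$ be the leave-one-out error on $Z_1,\dots,Z_n$. Except with probability $5N(2N)^4e^{-G}\le\delta/5$, all these $n$ satisfy

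$$\mathrm{LOO}_n\le\eta+\frac1{2N}+100\lceil\log_2(2N)\rceil\sqrt{dG/N}.\tag{7}$$

Let $U_n\in[0,1]$ be the probability, over the algorithm's randomness, that $h_{n,s}(\mathbf x_n)\ne\tilde y_n$. Then

$$E[U_n\mid Z_1,\dots,Z_{n-1}]=\mathrm{err}(h_{n,s}).$$

Let $\mathcal F_n$ be generated by the multiset $\{Z_1,\dots,Z_n\}$ and the sequence $Z_{n+1},\dots,Z_{2N}$. Thus $\mathcal F_n\subseteq\mathcal F_{n-1}$. Because RICS shuffles its input, $U_n$ is $\mathcal F_{n-1}$-measurable. By exchangeability,

$$E[U_n\mid\mathcal F_n]=\mathrm{LOO}_n .$$

Apply the Azuma–Hoeffding inequality once in increasing order of $n$ and once in decreasing order. Except with probability $2\delta/5$,

$$\frac1N\sum_n\mathrm{err}(h_{n,s})\le\frac1N\sum_n\mathrm{LOO}_n+2\sqrt{\frac{\ln(5/\delta)}{2N}}.$$

Together with Eq. 7, this shows that some $h_{n,s}$ has error at most $\eta+O(\log N\sqrt{dG/N})$.

It remains to fix the randomness and select a classifier. A run makes $O(N^2)$ draws, each a rounded Gaussian with rational mean or an index with rational probabilities. Each can be generated in polynomial time from $O(\log N)$ fair bits, within total variation distance $N^{-3}$. Using these finite seeds changes the error by $O(1/N)$.

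For every pair $(n,s)$, draw $2NG$ independent seeds, each of which defines a deterministic classifier. By Markov's inequality, a seed gives error at most $1/N$ above the mean over seeds with probability at least $1/(2N)$. The good pair therefore receives such a seed except with probability $e^{-G}\le\delta/5$.

Finally, return the candidate with the fewest mistakes on the last $N$ examples. There are $O(N^3G)$ candidates, all independent of these examples. By Hoeffding's inequality, this selection adds $O(\sqrt{G/N})$ to the error, except with probability $\delta/5$. The failure probabilities sum to at most $\delta$, and the learner makes polynomially many calls to RICS. ■

For the uniform noise model studied by Gao et al. (2016), the guarantee transfers to the clean labels.

**Corollary 1** *In Theorem 3, suppose that $\eta(\mathbf x)=\eta$ for all $\mathbf x$. With probability at least $1-\delta$,*

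$$\Pr_{\mathbf x\sim\mathcal D}[h(\mathbf x)\ne f(\mathbf x)]\le\frac{C\log N}{1-2\eta}\sqrt{\frac{d\log(N/\delta)}N}.$$

**Proof:** In this model, $\mathrm{err}(h)=\eta+(1-2\eta)\Pr[h(\mathbf x)\ne f(\mathbf x)]$. ■

## Conclusion

Learning a halfspace from labeled instance centroids involves a long, adaptive sequence of them. We have shown that the whole sequence costs only polylogarithmically more data than a single centroid. This gives a polynomial-time improper learner with error $\eta+\epsilon$ from $\tilde O(d/\epsilon^2)$ examples, for random and Massart noise under every distribution on rational vectors.

Our results are theoretical, and the classifier is costly to use because each prediction reruns RICS. We leave open whether the same sample size can be achieved by a proper learner or in strongly polynomial time. We also do not know whether efficient learners need the full product $d/\epsilon^2$.
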